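# An honest confidence region for covariance eigenvalues that adapts to ties and near ties

Claude

*Autonomous unpublished manuscript*

Confidence intervals for the eigenvalues of a covariance operator are usually justified by assuming that the eigenvalues are either well separated or exactly tied. We construct a confidence region for the whole spectrum that needs neither assumption. It has finite-sample coverage in any dimension, provided the standardized principal components satisfy a Hanson–Wright inequality. It also satisfies an oracle inequality at every spectrum. Consider any function of finitely many eigenvalues that lie in $M$ clusters of near ties. Let $d$ be the effective dimension at the smallest of them, let $n$ be the sample size, and put $m=\lfloor n/\{CM\log^5(ed)\}\rfloor$. If $d\le m$ and the region covers the truth, then the interval obtained by projecting the region is no longer than the best uniformly valid interval that can be designed for that function and that spectrum from $m$ Gaussian observations. For an individual eigenvalue, $M=1$. The main tool is a bound on the Hellinger distance between the sample spectra of two arbitrary clusters, in terms of their power sums.

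## 1. Introduction

Inference about an eigenvalue is well understood when the eigenvalue is far from its neighbours, and also when it is exactly tied with them. The intermediate case is harder. In functional data analysis it cannot be avoided, since the eigenvalues accumulate at zero.

Hall, Lee, Park and Paul (2009) introduced a tie-respecting bootstrap for sets and functions of eigenvalues, and proved its consistency at each fixed distribution. In their Section 4.4 they noted that it can fail when spacings shrink with the sample size, and suggested that the difficulty is probably inherent. This leaves two questions. Call a procedure *honest* if its coverage guarantee holds for all spectra. How short can an honest interval be at a given spectrum? Can one procedure achieve that length without knowing the spectrum?

We answer these questions up to a logarithmic factor in the sample size, for eigenvalues whose effective dimension is smaller than the sample size by a similar factor. We estimate the Fredholm determinant of the covariance operator, and retain the spectra that agree with the estimate on a certain subset of the complex plane. Under a moment condition on the principal components, the resulting region is honest (Theorem 1). Its projections compete with every honest interval for Gaussian data, including intervals tailored to the true spectrum (Theorem 2). The comparison holds simultaneously for all eigenvalues in the stated range, and for all functions of a cluster of such eigenvalues. Functions of $M$ clusters cost a further factor $M$. No condition is placed on spacings or multiplicities.

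Theorem 3 gives explicit lengths. For example, consider the $i$th member of an isolated $q$-fold tie, counted from the nearer end. Up to logarithms its best honest relative length is $\{q/(ni)\}^{1/2}$. Theorem 4 determines, up to an absolute constant, the sample size needed to distinguish two sufficiently tight Gaussian clusters.

The limiting distribution of sample eigenvalues at ties goes back to Anderson (1963). Its consequences for the bootstrap were studied by Beran and Srivastava (1985), Eaton and Tyler (1991) and Dümbgen (1993), and in growing dimension by Han, Xu and Zhou (2018). Under conditions on the gaps, Jirak and Wahl (2023) obtained relative perturbation bounds, Yao and Lopes (2021) obtained bootstrap rates, and Cai, Li and Hu (2026) obtained simultaneous intervals. Bykhovskaya, Gorin and Sodin (2025) gave intervals for spikes that remain valid near the detection threshold. Dinh, Le and Ho (2026) treated near ties within a separated leading block of bounded size.

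Another line of work estimates the spectrum as a whole, by inverting the Marchenko–Pastur equation (El Karoui (2008), Ledoit and Wolf (2015), Deitmar (2025)) or by matching moments (Kong and Valiant (2017)). Worst-case optimality has been studied in related models by Thépaut and Verzelen (2021) and Bakshi, Singh and Tan (2026). Our criterion is instead evaluated at each spectrum, in the manner of the benchmark that Cai, Low and Xia (2013) used in shape-constrained regression. It is therefore not enough to construct one convenient pair of indistinguishable spectra. We must show that *every* alternative retained by the region can be made indistinguishable from the truth, without changing the eigenvalues of interest.

## 2. Methodology

### 2.1. Background

Let $X_1,\dots,X_n$ be independent copies of a centred, square-integrable random element $X$ of a real separable Hilbert space, of finite or infinite dimension. Let $K$ be its covariance operator, with eigenvalues $\theta_1\ge\theta_2\ge\dots\ge0$ and eigenfunctions $\psi_k$. Then

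$$X=\sum_{k:\theta_k>0}\theta_k^{1/2}\xi_k\psi_k, \tag{2.1}$$

where the standardized principal components $\xi=(\xi_k)$ are uncorrelated with unit variance. A *spectrum* is a non-negative, non-increasing, summable sequence.

We assume that, for some $\kappa\ge1$,

$$\|\xi^{\mathrm T}B\xi-\operatorname{tr}B\|_p\le\kappa p\Big(\sum_{k,l}B_{kl}^2\Big)^{1/2} \tag{2.2}$$

for all $p\ge2$ and all real symmetric arrays $B$ with finitely many non-zero entries. Here $\|\cdot\|_p$ is the $L_p$ norm. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), this holds when the $\xi_k$ are independent and uniformly sub-Gaussian. In that case an unknown mean can be removed by differencing pairs of observations. For Gaussian data $\kappa$ is an absolute constant.

### 2.2. Estimating the Fredholm determinant

Write $e_r$ for the $r$th elementary symmetric function, and put

$$P_\theta(z)=\prod_k(1-\theta_k/z)=\sum_{r\ge0}(-z)^{-r}e_r(\theta).$$

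Let $\hat\theta$ be the spectrum of $n^{-1}\sum_iX_i\otimes X_i$, and let $(n)_r=n(n-1)\cdots(n-r+1)$. Our estimator is

$$\widehat P(z)=\sum_{r=0}^n(-z)^{-r}\,\frac{n^r}{(n)_r}\,e_r(\hat\theta).$$

Its coefficients are the known unbiased estimators of $e_r(\theta)$; see Pronzato, Wynn and Zhigljavsky (2017). The correction is a deconvolution in the finite free calculus of Marcus, Spielman and Srivastava (2022).

The relative error of $\widehat P(z)$ will be controlled by

$$w_\theta(z)=\sum_k\frac{\theta_k|z|}{|z-\theta_k|^2},\qquad d_\theta(x)=\sum_k\min(1,\theta_k/x).$$

We call $d_\theta(x)$ the *effective dimension* at level $x>0$.

### 2.3. The confidence region

Fix $\delta\in(0,1)$. For integers $i\ge1$ put $V_i=n(\delta/i)^3$, and define

$$\Omega(\theta)=\bigcup_{i:\,100e^i\le V_i}\big\{z\in\mathbb C\setminus\{0\}:\ d_\theta(|z|)\le e^i,\ w_\theta(z)\le V_i\big\}.$$

The confidence region is the set of spectra

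$$\mathcal R=\big\{b:\ |\widehat P(z)/P_b(z)-1|\le\delta\ \text{ for all }z\in\Omega(b)\big\}.$$

For a real function $\Gamma$ of the spectrum we report the smallest interval containing $\Gamma(\mathcal R)$. No decision about ties is made, and the same region serves for every $\Gamma$.

## 3. Theoretical properties

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 3.1. Coverage

**Theorem 1.** *Assume (2.2). Then $\Pr(\theta\in\mathcal R)\ge1-C\kappa^2\delta$, for every $n$ and every spectrum $\theta$.*

Thus, if $\delta\le\alpha/(C\kappa^2)$, the intervals for all functions $\Gamma$ cover simultaneously with probability at least $1-\alpha$.

### 3.2. Comparison with the best honest interval

Define $\ell_\Gamma(\theta,m)$ to be the infimum of the numbers $\ell$ for which some interval, computed from $m$ observations, has both of the following properties:

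(i) it covers $\Gamma$ with probability at least $0.8$ under every centred Gaussian distribution;

(ii) its length is at most $\ell$ with probability at least $1/2$ under every centred Gaussian distribution with spectrum $\theta$.

This competitor may be designed for the particular $\Gamma$ and $\theta$, and may be arbitrarily long at other spectra. We write $\ell_k$ when $\Gamma$ is the $k$th eigenvalue.

For $\theta_j>0$ put $d_j=d_\theta(\theta_j)$ and $L_j=\log(ed_j)$. Define the *resolution* at $\theta_j$ by

$$s_j(n)=\max\big\{s\in(0,1]:\ \#\{k:|\log(\theta_k/\theta_j)|\le s\}\ge ns^2\big\}.$$

The *cluster* of $j$ is $\mathcal J_j=\{k:|\log(\theta_k/\theta_j)|\le s_j(n)\}$. Roughly speaking, $q$ eigenvalues form a cluster when their relative differences are at most $(q/n)^{1/2}$.

**Theorem 2.** *There is an absolute constant $\delta_0>0$, and for each $\delta\le\delta_0$ a constant $C_\delta$, with the following property. Let $I$ be a finite set of indices, with $J=\max I$ and $\theta_J>0$. Suppose $I$ is covered by $M$ of the clusters $\mathcal J_j$, $j\in I$, and put*

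$$m=\big\lfloor n/(C_\delta ML_J^5)\big\rfloor .$$

*If $d_J\le m$ and $\theta\in\mathcal R$, then every real function $\Gamma$ of the eigenvalues indexed by $I$ satisfies*

$$\sup\Gamma(\mathcal R)-\inf\Gamma(\mathcal R)\le\ell_\Gamma(\theta,m).$$

The theorem is deterministic. It therefore holds for all $I$ and $\Gamma$ at once, on the coverage event of Theorem 1. No smoothness is required of $\Gamma$. We have $M=1$ for an individual eigenvalue, and for the mean or spread of a cluster. We have $M\le2$ for a gap or a ratio. The logarithm involves the effective dimension and not $n$, so for a fixed spectrum and a fixed $I$ the loss is a constant factor.

We do not claim that the factor $ML_J^5$ is the best possible, and we do not address numerical constants or computation. Functions of infinitely many eigenvalues are covered by Theorem 1 but not by Theorem 2.

### 3.3. Explicit lengths

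**Theorem 3.** (a) *Under the conditions of Theorem 2 with $I=\{j\}$ and $M=1$, every $b\in\mathcal R$ satisfies $|\log(b_j/\theta_j)|\le s_j(m)$.*

(b) *For all $\theta$, $n$ and $j$ with $\theta_j>0$, some $k\in\mathcal J_j$ satisfies $\ell_k(\theta,n)\ge c\,\theta_js_j(n)/L_j$.*

(c) *Suppose the eigenvalues indexed by $I=\{j+1,\dots,j+q\}$ are equal and positive, and no other eigenvalue is within a factor $2$ of them. Let $k\in I$ and $i=\min(k-j,\,j+q+1-k)$. If $q\le n$, then*

$$\ell_k(\theta,n)\ge c\,\theta_k\{q/(ni)\}^{1/2}.$$

*Under the conditions of Theorem 2 for this $I$, with $M=1$, every $b\in\mathcal R$ satisfies $|b_k-\theta_k|\le\theta_k\{q/(mi)\}^{1/2}$.*

At a fixed Gaussian distribution with a $q$-fold tie, the tie-respecting bootstrap averages $q$ sample eigenvalues, and its relative length is asymptotically of order $(nq)^{-1/2}$. By part (c), honesty costs a factor of order at least $q/i^{1/2}$. This quantifies the inherent difficulty anticipated by Hall *et al.* (2009).

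For a second example take $\theta_k=k^{-\gamma}$, with fixed $\gamma>1$. Then $d_j\asymp j$, and $s_j(n)\asymp n^{-1/2}+j/n$ for $j\le n$. Up to powers of $\log(2j)$, our intervals have this relative length for all $j$ up to a small multiple of $n/\log^5n$. The band based on the Hilbert–Schmidt norm, which underlies the tie diagnostic of Hall *et al.*, has relative length of order $j^\gamma n^{-1/2}$.

### 3.4. Distinguishing between two clusters

For $a\in(0,\infty)^N$ let $Q_a^m$ be the law of the Gram matrix of $m$ independent $N(0,\operatorname{diag}a)$ vectors. This is the law of $\sum_ka_kz_kz_k^{\mathrm T}$, where the $z_k$ are independent standard normal vectors in $\mathbb R^m$. It is invariant under orthogonal conjugation, so it carries the same information as the sample eigenvalues. Let $H$ denote Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 4.** *Let $a,b\in[1-s,1+s]^N$, where $0<s<1$, and put*

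$$\Delta=\sup_{r\ge1}\Big|\sum_k(a_k-1)^r-\sum_k(b_k-1)^r\Big|^{1/r}.$$

(a) *For all $m$, $\ H(Q_a^m,Q_b^m)\le C(s+\Delta)(1+m/N)^{1/2}$.*

(b) *If $8s\le\Delta\le1$ and $m\ge CN/\Delta^2$, the total variation distance between $Q_a^m$ and $Q_b^m$ is at least $1/2$.*

When $8s\le\Delta\le c$, the sample size needed to tell $a$ from $b$ is therefore of exact order $N/\Delta^2$.

## 4. Technical arguments

### 4.1. Preliminary lemmas

The first lemma uses an expansion in principal minors. Bordenave, Chafaï and García-Zelada (2022) used such an expansion for matrices with independent entries.

**Lemma 1.** *Assume (2.2). Let $p\ge2$, $V\ge1$ and $z\ne0$ satisfy $w_\theta(z)+d_\theta(|z|)\le V$ and $\kappa^2p^3V\le cn$. Then*

$$\|\widehat P(z)/P_\theta(z)-1\|_p\le C\kappa(p^3V/n)^{1/2}.$$

**Proof.** By truncating (2.1) and using Fatou's lemma, we may assume that $K$ is a finite diagonal matrix. Put $r_k=\theta_k/(z-\theta_k)$. Treating separately $\theta_k\le2|z|$ and $\theta_k>2|z|$ gives

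$$\sum_k|r_k|\le3V,\qquad\sum_k|r_k|^2\le4V.$$

Write $X_iX_i^{\mathrm T}=K+K^{1/2}W_iK^{1/2}$, where the $W_i$ are independent copies of $\xi\xi^{\mathrm T}-\mathrm{Id}$. For any matrix $W$, with principal submatrices $W_S$,

$$\det\{\mathrm{Id}-\tau(K+K^{1/2}WK^{1/2})\}=\sum_S\det(W_S)\prod_{k\in S}(-\tau\theta_k)\prod_{k\notin S}(1-\tau\theta_k).$$

The coefficient $n^re_r(\hat\theta)/(n)_r$ is the $U$-statistic, in the matrices $X_iX_i^{\mathrm T}$, whose kernel is the polarization of $e_r$. Expanding it multilinearly, and using $\binom{n-q}{r-q}/\binom nr=\binom rq/\binom nq$, we obtain

$$\widehat P(z)=\sum_{q=0}^n\binom nq^{-1}\sum_{i_1<\dots<i_q}\ \sum_{|S|=q}c_S\,\langle v_S,(W_{i_1}\otimes\dots\otimes W_{i_q})v_S\rangle. \tag{4.1}$$

Here $v_S$ is the unit antisymmetric tensor on the coordinates $S$. The number $c_S$ is the coefficient of $\det(W_S)$ above, truncated at degree $n$ in $\tau$ and evaluated at $\tau=1/z$.

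Apply Cauchy's estimate, on the circle of radius $2/|z|$, to $\prod_{k\notin S}(1-\tau\theta_k)$. Since $(|z|+2\theta_k)/|z-\theta_k|\le1+3|r_k|$, the relative error caused by the truncation is at most $2^{q-n}e^{9V}\le2^qe^{-n/2}$. Hence

$$|c_\emptyset/P_\theta(z)-1|\le e^{-n/2},\qquad|c_S/P_\theta(z)|\le3^q\prod_{k\in S}|r_k|\quad(q\ge1).$$

For a centred real variable $Z$ and a real constant $t$, we have $\|t+Z\|_p^2\le t^2+(p-1)\|Z\|_p^2$ (Rio (2009)). Applying this and (2.2) to real and imaginary parts gives

$$\Big\|t+\sum_{k,l}B_{kl}(W_i)_{kl}\Big\|_p^2\le|t|^2+\kappa^2p^3\sum_{k,l}|B_{kl}|^2$$

for complex $t$ and $B$. Use this for $W_n,\dots,W_1$ in turn, together with Minkowski's inequality in $L_{p/2}$. It follows that the squared $L_p$ norm of a polynomial which is affine in each $W_i$ is at most the sum of the squared moduli of its coefficients, those of degree $q$ being weighted by $(\kappa^2p^3)^q$.

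The arrays $v_Sv_S^{\mathrm T}$ are orthonormal, and $(n)_q\ge(n/e)^q$. After division by $P_\theta(z)$, the terms of (4.1) with $q\ge1$ therefore have total squared $L_p$ norm at most

$$\sum_{q=1}^n(9\kappa^2p^3)^q\binom nq^{-1}\frac{(4V)^q}{q!}\le\sum_{q\ge1}\Big(\frac{36e\kappa^2p^3V}{n}\Big)^q\le\frac{C\kappa^2p^3V}{n}.\qquad\square$$

The second lemma extracts information from higher derivatives of the likelihood, as in Bhattacharyya (1946). For $x\in[-1,1]^N$, write $\mathrm E_x$ for expectation under $Q_\lambda^m$, where $\lambda_k=1+sx_k$.

**Lemma 2.** *Suppose $\varrho=s(1+m/N)^{1/2}\le c$. Let $\phi$ be a bounded measurable function of the Gram matrix, and put $\Phi(x)=\mathrm E_x\phi$. For each $x\in[-1,1]^N$ there is a polynomial $g$ such that*

$$\partial_k\Phi(x)=g(x_k)\ \text{ for all }k,\qquad\max_{\zeta\in\mathbb C,\,|\zeta|\le5}|g(\zeta)|\le C\varrho\,(\mathrm E_x\phi^2)^{1/2}.$$

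**Proof.** Suppose first that the $x_k$ are distinct, and let $g$ be the interpolating polynomial of degree less than $N$. Take distinct indices $\mathbf k=(k_1,\dots,k_r)$, and put $k_{r+1}=k_1$. Perturb the covariance $K=\operatorname{diag}\lambda$ to $K^{1/2}(\mathrm{Id}+W)K^{1/2}$, where

$$W=\sum_{l=1}^rt_l\,(E_{k_lk_{l+1}}+E_{k_{l+1}k_l})$$

and the $E_{kl}$ are the matrix units. Modulo $t_1^2,\dots,t_r^2$, the characteristic polynomial becomes

$$\prod_k(z-\lambda_k)\cdot\Big\{1-2t_1\cdots t_r\prod_{l=1}^r\frac{\lambda_{k_l}}{z-\lambda_{k_l}}\Big\}.$$

This includes the cases $r=1$ and $r=2$. The roots are simple, so modulo the same terms $\lambda_k$ moves by $2t_1\cdots t_r$ times the residue at $\lambda_k$ of the last product. The expectation of $\phi$ depends on the covariance only through these roots. Writing $g[x_{\mathbf k}]$ for the divided difference at $x_{k_1},\dots,x_{k_r}$, we conclude that

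$$\partial_{t_1}\cdots\partial_{t_r}\mathrm E\phi\,\big|_{t=0}=2s^{-r}\lambda_{k_1}\cdots\lambda_{k_r}\,g[x_{\mathbf k}]. \tag{4.2}$$

Now let $z_k\in\mathbb R^m$ collect the $k$th coordinates of the observations, divided by $\lambda_k^{1/2}$. On their joint density, $\partial_{t_l}$ acts as $\langle\nabla_{z_{k_l}},\nabla_{z_{k_{l+1}}}\rangle$. Thus (4.2) also equals $\mathrm E_x(\phi Y_{\mathbf k})$, where $Y_{\mathbf k}$ is the Wick-ordered form of $\prod_l\langle z_{k_l},z_{k_{l+1}}\rangle$.

This product has $2r$ slots, each labelled by an index, and the inner products pair the slots. By Wick's formula, $\mathrm E(Y_{\mathbf k}Y_{\mathbf k'})$ is a sum over label-preserving bijections from the slots of $\mathbf k'$ to those of $\mathbf k$. Each bijection transports the pairing of $\mathbf k'$ to a perfect matching of the slots of $\mathbf k$. It contributes $m$ raised to the number of cycles that this matching forms with the pairing of $\mathbf k$.

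A given matching arises from at most $2r$ choices of $\mathbf k'$ and the bijection. Indeed, the image of one slot determines the others, by alternately following the matching and the equal labels. The sum of the contributions of all perfect matchings is $m(m+2)\cdots(m+2r-2)$. Hence, for any signs,

$$\mathrm E\Big(\sum_{\mathbf k}\pm Y_{\mathbf k}\Big)^2\le(N)_r\,2r\,(m+2r)^r.$$

By (4.2), the Cauchy–Schwarz inequality and $(N)_r\ge(N/e)^r$, the average of $|g[x_{\mathbf k}]|$ over the $(N)_r$ tuples is at most $(C\varrho)^r(\mathrm E_x\phi^2)^{1/2}$. Now average Newton's interpolation formula over all orderings of the nodes. For $|\zeta|\le5$ this gives

$$|g(\zeta)|\le(\mathrm E_x\phi^2)^{1/2}\sum_{r=1}^N6^{r-1}(C\varrho)^r,$$

which proves the bound. For repeated coordinates, approximate $x$ by points with distinct coordinates and take a convergent subsequence of the polynomials. $\square$

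The third lemma constructs a path along which Lemma 2 can be integrated. The description of the level sets of power sums, and its use for constructing paths, follow Arnold (1986), Givental (1987) and Kostov (1989). We need a version on an interval, with a bound free of $N$, so we give a proof. Put $\mathcal C=\{x:1\ge x_1\ge\dots\ge x_N\ge-1\}$ and $\sigma_r(x)=\sum_kx_k^r$.

**Lemma 3.** *Let $x^0,x^1\in\mathcal C$ satisfy $|\sigma_r(x^1)-\sigma_r(x^0)|\le1$ for $1\le r\le N$. They are joined in $\mathcal C$ by a continuous path $x(t)$, $0\le t\le1$, which outside a finite set of $t$ is continuously differentiable and satisfies*

$$\Big|\sum_k\dot x_k(t)\,g\{x_k(t)\}\Big|\le2\max_{|\zeta|\le5}|g(\zeta)|\quad\text{for every polynomial }g.$$

**Proof.** An *$r$-fibre* is a non-empty level set of $(\sigma_1,\dots,\sigma_r)$ in $\mathcal C$. Call $x$ *$r$-critical* if there is a non-zero real polynomial $Q$, of degree at most $r$, such that:

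- $Q=0$ at each coordinate of $x$ in $(-1,1)$, and $Q'\le0$ there if the coordinate is repeated;
- $Q(1)\ge0$ if $1$ is a coordinate, and $Q(-1)\le0$ if $-1$ is a coordinate.

Let $q$ be the coefficient of $Q$ of degree $r$. An $r$-critical point has at most $r$ distinct coordinates in $(-1,1)$.

A local maximum of $\sigma_{r+1}$ on an $r$-fibre is $r$-critical with $q\ge0$. To see this, at each repeated interior value replace two of the coordinates by $y\pm v^{1/2}$, with $v\ge0$. The power sums are polynomials in the new variables. The Fritz John conditions give a non-trivial Lagrangian $\sum_kF(x_k)$, and $Q=F'$ has the stated properties. Likewise, a local minimum is $r$-critical with $q\le0$.

*Claim. If $x$ is $r$-critical and $y\ne x$ lies in the same $r$-fibre, then $q\ne0$, and $\sigma_{r+1}(x)-\sigma_{r+1}(y)$ has the sign of $q$.*

The function $D(u)=\#\{x_k>u\}-\#\{y_k>u\}$ on $(-1,1)$ is non-zero, and is orthogonal to polynomials of degree less than $r$. It therefore changes sign at least $r$ times. Take $u_0<\dots<u_r$, not coordinates of $x$ or $y$, at which $D$ alternates strictly in sign.

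If $D(u_{i-1})>0>D(u_i)$, then $x$ has at least two coordinates in $(u_{i-1},u_i)$. Either $Q$ has a double zero in this interval, or the interval contains points $\tau_{i-1}<\tau_i$ with $Q(\tau_{i-1})\ge0\ge Q(\tau_i)$. If $D(u_0)<0$, then $x$ has a coordinate $\tau_0<u_0$, and $Q(\tau_0)\le0$. If $D(u_r)>0$, then $x$ has a coordinate $\tau_r>u_r$, and $Q(\tau_r)\ge0$.

When no double zero is used, we have found $\tau_0<\dots<\tau_r$ with $Q(\tau_i)D(u_i)\ge0$. Every term of

$$q=\sum_{i=0}^r\frac{Q(\tau_i)}{\prod_{l\ne i}(\tau_i-\tau_l)}$$

then vanishes or has the sign of $D(u_r)$. Not all the terms vanish, since $Q\ne0$. For each double zero that is used, divide $Q$ by the corresponding square and delete that pair of indices. The same argument then applies. In every case $q$ has the sign of $D(u_r)$.

If $D$ had more than $r$ sign changes, we could arrange either sign for $D(u_r)$. So it has exactly $r$, at $v_1,\dots,v_r$ say. The claim follows from

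$$\sigma_{r+1}(x)-\sigma_{r+1}(y)=(r+1)\int_{-1}^1D(u)\prod_i(u-v_i)\,du.$$

Consequently each $r$-fibre contains exactly one $r$-critical point with $q\ge0$, namely the maximizer of $\sigma_{r+1}$. A fibre is compact and semialgebraic, so it has finitely many components, each containing a local maximum. It is therefore connected.

The set of $r$-critical points with $q\ge0$ is compact, as one sees by normalizing $Q$ and using Rolle's theorem when coordinates merge. The map $(\sigma_1,\dots,\sigma_r)$ is continuous and injective on this set. Hence the maximizer depends continuously on the fibre, and the same holds for the minimizer. Thus $\sigma_{r+1}$ maps each $r$-fibre onto an interval, whose end-points are continuous semialgebraic functions of $(\sigma_1,\dots,\sigma_r)$.

Put $c_r(t)=(1-t)\sigma_r(x^0)+t\sigma_r(x^1)$. For $r=0,\dots,N-1$ in turn, let $y_{r+1}(t)$ be the point nearest to $c_{r+1}(t)$ in the interval determined by $y_1(t),\dots,y_r(t)$. The map $(\sigma_1,\dots,\sigma_N)$ is injective on $\mathcal C$. The equations $\sigma_r\{x(t)\}=y_r(t)$ therefore define a continuous semialgebraic path from $x^0$ to $x^1$.

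Let $R=R(t)\le N$ be the largest integer such that $y_r(t)=c_r(t)$ for all $r\le R$. If $R<N$, then $x(t)$ is extremal in its $R$-fibre. So in every case $x(t)$ has at most $R$ distinct interior coordinates, $\tau_1,\tau_2,\dots$ say.

By semialgebraicity, outside a finite set of $t$ the path is continuously differentiable, and both $R$ and the set of indices with $x_k=\pm1$ are locally constant. There the functional $A(g)=\sum_k\dot x_kg(x_k)$ depends only on the values $g(\tau_i)$, and $|A(\zeta^{r-1})|\le1$ for $r\le R$. Newton's formula gives

$$A(g)=\sum_ig[\tau_1,\dots,\tau_{i+1}]\,A\Big\{\prod_{l\le i}(\zeta-\tau_l)\Big\},$$

where only indices $0\le i<R$ occur. The first factor is at most $4^{-i}\max_{|\zeta|\le5}|g|$ in modulus, and the second is at most $2^i$. $\square$

The Gram matrix of a concatenated vector of eigenvalues is a sum of independent Gram matrices. Therefore

$$H^2(Q^m_{(a,a')},Q^m_{(b,b')})\le H^2(Q_a^m,Q_b^m)+H^2(Q_{a'}^m,Q_{b'}^m). \tag{4.3}$$

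Say that a spectrum $b$ is *$m$-close* to $\theta$ if the two agree outside a finite set $F$ of indices at which both are positive, and $H(Q^m_{\theta_F},Q^m_{b_F})\le1/50$. The last lemma is the usual testing argument.

**Lemma 4.** *If $b$ and $b'$ are $m$-close to $\theta$, then $|\Gamma(b)-\Gamma(b')|\le\ell_\Gamma(\theta,m)$.*

**Proof.** By (4.3) we may use a common set $F$. For each of the three spectra, mix the Gaussian laws over a Haar rotation of the eigenfunctions indexed by $F$. The projection of the sample onto their span is then generated from its Gram matrix by a fixed Markov kernel. The rest of the sample is independent of that projection, and has the same law in all three cases. Thus the mixtures for $b$ and $b'$ are within $0.02$ of that for $\theta$ in total variation.

Under the mixture for $\theta$, an interval satisfying (i) contains both $\Gamma(b)$ and $\Gamma(b')$ with probability at least $0.56$. This event meets the event in (ii). $\square$

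### 4.2. Proof of Theorem 1

Put $F=\widehat P/P_\theta-1$, and drop the subscript $\theta$ from $d$ and $w$. We may assume that $\kappa^2\delta$ is small. Fix $i$ such that $V=V_i\ge100e^i$.

If the rank of $K$ exceeds $e^i$, let $x$ solve $d(x)=e^i$. At most $2e^i$ eigenvalues exceed $x/2$, so some $x'\in[x/2,x]$ is at distance at least $ce^{-i}x$ from every eigenvalue. Otherwise put $x'=0$. In that case $F$ is analytic at $0$, because the degree of $\widehat P$ in $1/z$ is at most the rank.

The set $G=\{|z|\ge x',\ w(z)\le V\}\cup\{\infty\}$ contains the $i$th set in the definition of $\Omega(\theta)$, and $d(|z|)\le2e^i$ on $G$. By the maximum principle it is enough to bound $|F|$ on $\partial G$, where either $|z|=x'>0$ or $w(z)=V$.

Let $\rho(z)$ be the distance from $z$ to $\{0,\theta_1,\theta_2,\dots\}$. Termwise comparison gives $w(z)\le2d(|z|)|z|^2/\rho(z)^2$. If $z\in G$ and $w(z)=V$, it follows that $\rho(z)\le2|z|(e^i/V)^{1/2}\le|z|/5$. Then $\rho(z)=|z-\theta_k|$ for one of at most $3e^i$ eigenvalues, and

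$$cV^{-1/2}\le|z-\theta_k|/\theta_k\le Ce^{i/2}V^{-1/2}.$$

On the circle $|z|=x'>0$ we have $\rho(z)\ge ce^{-i}x$. Hence $\partial G$ is covered by at most $Ce^{2i}$ discs with centres $z_0\in\partial G$ and radii $\rho(z_0)/4$.

On each doubled disc, $w+d\le7V$. Lemma 1 with $p=2i$ gives $\|F(z)\|_{2i}\le C\kappa\delta^{3/2}$ there. By subharmonicity, the maximum of $|F|^{2i}$ on a disc is at most four times its average on the doubled disc. Markov's inequality now gives

$$\Pr\Big(\sup_G|F|>\delta\Big)\le Ce^{2i}(C\kappa^2\delta)^i.$$

Summing over $i$ completes the proof.

### 4.3. Proof of Theorem 4

(a) Replace $s$ by $s+\Delta$. We may assume that $\varrho=s(1+m/N)^{1/2}$ is small, since otherwise the bound is trivial. The ordered vectors $(a-1)/s$ and $(b-1)/s$ satisfy the condition of Lemma 3. Let $x(t)$ be the path that it provides. By Lemma 2,

$$\Big|\frac{d}{dt}\mathrm E_{x(t)}\phi\Big|\le C\varrho\,(\mathrm E_{x(t)}\phi^2)^{1/2}$$

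for every bounded $\phi$, outside a fixed finite set of $t$.

Take a finite partition of the sample space, with cell probabilities $\pi_l(t)$. The laws are mutually absolutely continuous, so we may assume that all $\pi_l>0$. At a given $t$, choose $\phi=\dot\pi_l/\pi_l$ on the $l$th cell. This gives $\sum_l\dot\pi_l^2/\pi_l\le C\varrho^2$, so the vector $(\pi_l^{1/2})$ moves at speed at most $C\varrho$. Integrate over $t$ and take the supremum over partitions.

(b) Within distance $\Delta/16$ of the circle $|z-1|=\Delta/4$, we have $w+d\le CN/\Delta^2$ for both $a$ and $b$. Apply Lemma 1, with sample size $m$ and $p=2$, and the covering argument of Section 4.2. Under $a$, with probability at least $3/4$, we have $|\widehat P/P_a-1|\le1/10$ on the circle. The same statement holds for $b$.

It remains to show that these two events are disjoint. If both occurred, then $|P_b/P_a-1|\le2/9$ on the circle, and hence outside it. The function

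$$\log\frac{P_b(z)}{P_a(z)}=\sum_{r\ge1}\frac{\sum_k(a_k-1)^r-\sum_k(b_k-1)^r}{r(z-1)^r}$$

would be bounded there by $1/2$. Cauchy's estimate would bound the $r$th numerator by $(r/2)(\Delta/4)^r\le(\Delta/2)^r$, contrary to the definition of $\Delta$.

### 4.4. Proof of Theorem 2

Write $a=\theta$ and fix $b\in\mathcal R$. By Lemma 4 it suffices to construct a spectrum $b'$ that is $m$-close to $a$ and has $b'_k=b_k$ for all $k\in I$. We shall obtain $b'$ by splicing parts of $b$ into $a$.

Rescale so that $a_J=1$. Put $d=d_J$, $L=L_J$ and

$$i=\lceil\log(40d)\rceil,\quad V=V_i,\quad\nu=c_1V/L,\quad T=\log\{4\log(d/\delta)\},\quad\Lambda=40T,$$

where $c_1$ is a small absolute constant. We have $i\le CL$, and $\Lambda^2/L$ is bounded in terms of $\delta$. By taking $C_\delta$ large we can therefore ensure that $100e^i\le V$ and

$$\Lambda^2Md/\nu\le\Lambda^2Mm/\nu\le\varepsilon, \tag{4.4}$$

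where $\varepsilon$ is as small an absolute constant as is needed below.

*Step 1: a slowly varying scale.* Put $l_k=\log a_k$. At most $e^3d$ of these points lie in $[-3,\infty)$. Call a compact interval $A$ of positive length *heavy* if it contains at least $\nu|A|^2$ of them. Define

$$S(u)=\max\Big[\nu^{-1/2},\ \sup_{A\text{ heavy}}\{|A|-\operatorname{dist}(u,A)/\Lambda\}\Big].$$

This function is $(1/\Lambda)$-Lipschitz, and $\Lambda S\le C\varepsilon^{1/2}$. For $t\ge S(u)$ the interval $[u-t,u+t]$ is not heavy.

Let $u\ge-1$ and $S(u)\le y\le\pi$. In the sum

$$w_a(e^{u+\mathrm iy})=\sum_k\{2\cosh(u-l_k)-2\cos y\}^{-1},$$

the terms with $|u-l_k|\ge1$ contribute at most $Cd$. Group the others into dyadic shells of radii $t=S(u),2S(u),\dots$. Each shell contributes at most $C\min(\nu,d/t^2)$. Since $S\ge\nu^{-1/2}$, a small choice of $c_1$ gives

$$w_a(e^{u+\mathrm iy})\le C\nu L\le V/100. \tag{4.5}$$

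*Step 2: comparison of the determinants.* On $\mathbb C\setminus[0,\infty)$, define

$$h_0(z)=\sum_k\log(1-b_k/z)-\sum_k\log(1-a_k/z)$$

with principal branches. Then

$$zh_0'(z)=\sum_k\frac{b_k}{z-b_k}-\sum_k\frac{a_k}{z-a_k}. \tag{4.6}$$

Put $\Omega=\{\Omega(a)\cap\Omega(b)\}\setminus[0,\infty)$. Since $a,b\in\mathcal R$, on any connected subset of $\Omega$ the function $h_0$ is within $3\delta$ of a fixed multiple of $2\pi\mathrm i$. The multiple is zero if the subset meets the negative axis. In particular, $|h_0'|\le3\delta/\rho$ at the centre of a disc of radius $\rho$ contained in $\Omega$.

We first show that $d_b(e^{-2})\le e^i/2$. Otherwise $d_b(x)=e^i/2$ for some $x\ge e^{-2}$. In the left half-plane $w(z)\le d(|z|)$ for every spectrum, so the disc of radius $x/2$ about $-x$ lies in $\Omega$. Then (4.6) gives

$$e^i/4\le\sum_k\frac{b_k}{x+b_k}\le\sum_k\frac{a_k}{x+a_k}+6\delta\le9d,$$

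which contradicts the choice of $i$.

Next we show that $w_b(e^{u+\mathrm iy})\le V/10$ whenever $u\ge-1$ and $S(u)\le y\le\pi$. This holds for $y\ge\pi/2$ by the previous paragraph. If it failed elsewhere, equality would hold at some $z=e^{u+\mathrm iy}$ with $S(u)\le y\le\pi/2$. On the disc of radius $(\operatorname{Im}z)/2$ about $z$, the functions $w_a$ and $w_b$ increase by a factor of at most $6$. That disc therefore lies in $\Omega$. Taking imaginary parts in (4.6) gives

$$|w_b(z)-w_a(z)|\le6\delta/\sin^2y\le C\nu\le V/100,$$

which contradicts (4.5).

Put $h(\zeta)=h_0(e^\zeta)$. We have proved that

$$|h(u+\mathrm iy)|\le3\delta\qquad\text{for }u\ge-1,\ S(u)\le y\le\pi. \tag{4.7}$$

By (4.6), $|h'(u+\mathrm iy)|\le Cd/y$ for $u\ge-1$ and $0<y\le1$. Integrating downwards from height $y_0$ gives

$$\int_0^{y_0}|h(u+\mathrm iy)|\,dy\le Cd\,y_0\qquad\text{for }S(u)\le y_0\le1. \tag{4.8}$$

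Let $N_a(u)=\#\{k:\log a_k>u\}$, define $N_b$ likewise, and put $D=N_b-N_a$. On the real axis $h$ has only logarithmic singularities, and away from them $\operatorname{Im}h(u+\mathrm i0)=\pi D(u)$.

*Step 3: smoothed counts.* Given $u_0\ge-1/2$, put $y_0=2S(u_0)$, and call $Z=[u_0-Ty_0,u_0+Ty_0]$ the *zone* centred at $u_0$. On it $S\le y_0$. Let $\beta$ be the multiple of $\exp[-\cosh\{(\zeta-u_0)/y_0\}]$ that integrates to $1$ over $Z$.

For $0\le y\le1$ we have $|\exp\{-\cosh(t+\mathrm iy)\}|\le\exp(-e^{|t|}/4)$. Also $\exp(-e^T/4)=\delta/d$. Move the contour from $Z$ to the other three sides of the rectangle $Z\times[0,y_0]$. If $G$ is analytic above $Z$, with at most logarithmic singularities on $Z$, we obtain

$$\Big|\int_Z\beta G\Big|\le C\sup_{\text{top}}|G|+\frac{C\delta}{d\,y_0}\int_{\text{vertical sides}}|G|. \tag{4.9}$$

Take $G=h$ and use (4.7) and (4.8). If $\delta_0$ is small enough, then

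$$\Big|\int_Z\beta D\Big|\le C\delta<1/4. \tag{4.10}$$

For $u\ge-1/4$, let $Z^+(u)$ and $Z^-(u)$ be the zones centred at $u+5TS(u)$ and $u-5TS(u)$. They lie strictly to the right and to the left of $u$, respectively, and within $8TS(u)$ of it.

Let $k\le J$. If $\log b_k>l_k+8TS(l_k)$, then $D\ge1$ on $Z^+(l_k)$. If $\log b_k<l_k-8TS(l_k)$, then $D\le-1$ on $Z^-(l_k)$. Both contradict (4.10), so

$$|\log b_k-l_k|\le8TS(l_k). \tag{4.11}$$

*Step 4: windows.* Let $j$ be one of the $M$ cluster centres. An interval of length $\nu^{-1/2}$ containing $l_j$ is heavy. By compactness, some heavy $A_j$ therefore satisfies $|A_j|-\operatorname{dist}(l_j,A_j)/\Lambda=S(l_j)$. Put $S_j=|A_j|$, and let $u_j$ be the point of $A_j$ nearest to $l_j$. Then

$$S(l_j)\le S_j,\qquad S(u_j)\le S_j,\qquad|l_j-u_j|\le\Lambda S_j.$$

The interval $[l_j-s_j(n),l_j+s_j(n)]$ is heavy because $n\ge4\nu$, so $s_j(n)\le S_j$. By (4.11),

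$$|\log b_k-u_j|<2\Lambda S_j\qquad\text{for }k\in I\cap\mathcal J_j. \tag{4.12}$$

Let $U=[u_-,u_+]$ be a connected component of the union of the $M$ windows $[u_j-4\Lambda S_j,u_j+4\Lambda S_j]$. It lies in $[-1/4,\infty)$. Suppose it contains $M_U$ windows and $N_U$ of the points $l_k$. By Vitali's covering lemma, some disjoint family of its windows has total length at least $|U|/3$. Each window contains its heavy interval $A_j$, so the Cauchy–Schwarz inequality gives

$$c\,\nu|U|^2/(\Lambda^2M_U)\le N_U\le e^3d. \tag{4.13}$$

In particular $|U|$ is small, by (4.4). The Lipschitz property shows that $2S\le|U|$ on $U$.

For each window in $U$ we have $u_j-u_-\ge4\Lambda S_j$. Hence

$$8TS(u_-)\le8T\{S_j+(u_j-u_-)/\Lambda\}\le(u_j-u_-)/4,$$

and similarly at $u_+$. Thus, for each window in $U$, the points $\log b_k$ in (4.12) lie strictly between the zones $Z^+(u_-)$ and $Z^-(u_+)$.

*Step 5: splicing.* Let $\chi$ vanish to the left of $Z^+(u_-)$. Let its derivative be the kernel $\beta$ on $Z^+(u_-)$, minus the corresponding kernel on $Z^-(u_+)$, and zero elsewhere. Then $0\le\chi\le1$, with $\chi=1$ between the zones and $\chi=0$ beyond them. Define

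$$E(u)=\chi(u)D(u)+\int_u^\infty\chi'D.$$

Since $d(N_a+E)=(1-\chi)\,dN_a+\chi\,dN_b$, the function $N_a+E$ is a non-increasing step function. Round it to the nearest integer. By (4.10) the result equals $N_b$ between the zones and $N_a$ beyond them.

Do this in each component $U$. We obtain the counting function $N_{b'}$ of a spectrum $b'$. Its log-eigenvalues agree with those of $a$ outside the components, and $N_U$ of them lie in each $U$. By Step 4, $N_{b'}=N_b$ near $\log b_k$ for each $k\in I$. Hence $b'_k=b_k$ for all $k\in I$.

*Step 6: power sums.* Fix $U$ and $r\ge1$, and put $f(\zeta)=\{(e^{\zeta-u_-}-1)/|U|\}^r$. On the square $U\times[0,|U|]$ we have $|f|+|U||f'|\le C^r$. Sum over the indices belonging to $U$. Since $f(u_-)=0$ and the rounding error is at most $1/2$,

$$\sum_k\{f(\log b'_k)-f(\log a_k)\}=\int_Uf'(N_{b'}-N_a)=\int_Uf'E+O(C^r)=\int_U(f\chi)'D+O(C^r).$$

On the square define

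$$G(\zeta)=f(\zeta)h(\zeta)-\int_{u_-+\mathrm i|U|}^{\zeta}f'h.$$

Integration by parts gives $\pi\int_U(f\chi)'D=\operatorname{Im}\int_U\chi'G$. To bound $G$, integrate first along the top of the square and then vertically. By (4.7), $|G|\le C^r$ on the tops of the rectangles over the two zones. By (4.8), its average along their vertical sides is at most $C^rd$. Thus (4.9) gives $|\int_U\chi'G|\le C^r$.

Let $a_U$ and $b'_U$ be the vectors of eigenvalues belonging to $U$. After division by $e^{u_-}$, they satisfy the conditions of Theorem 4 with $s=2|U|$ and $\Delta\le C|U|$. By (4.13) and $d\le m$,

$$H^2(Q^m_{a_U},Q^m_{b'_U})\le C|U|^2(1+m/N_U)\le C\Lambda^2M_Um/\nu.$$

Sum over $U$, using (4.3) and (4.4). The total is at most $C\varepsilon\le50^{-2}$, so $b'$ is $m$-close to $a$. This completes the proof.

### 4.5. Proof of Theorem 3

(a) In the notation of Section 4.4, put $t=2\Lambda S_j\le1$. By (4.11), $|\log b_j-l_j|\le t$. The interval $[l_j-t,l_j+t]$ contains $A_j$, and hence at least $\nu t^2/(4\Lambda^2)\ge mt^2$ of the $l_k$. Therefore $t\le s_j(m)$.

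(b) Put $s=s_j(n)$ and fix a small $\eta>0$. Some subinterval of $[\log\theta_j-s,\log\theta_j+s]$, of length $\eta s$, contains $N$ log-eigenvalues, where $\eta ns^2/3\le N\le ed_j$. Write the corresponding interval of eigenvalues as $[\lambda(1-s'),\lambda(1+s')]$, so that $\lambda\asymp\theta_j$ and $s'\asymp\eta s$. Write the eigenvalues in it as $\lambda(1+s'x_k)$, with $x\in\mathcal C$.

Put $r=\lceil\log2N\rceil\le CL_j$, and let $x'$ maximize $\sigma_{r+1}$ on the $r$-fibre of $x$. By the proof of Lemma 3, $x'$ has at most $r$ distinct interior coordinates. Some $\tau\in[-1,1]$ is therefore at distance at least $1/(r+1)$ from every coordinate of $x'$. Replace one coordinate of $x'$ by $\tau$ and reorder, obtaining $x''$. Then $|x''_k-x'_k|\ge1/(r+1)$ for some $k$.

The power sums of $x'$ and $x''$ differ from those of $x$ by at most $2$ up to order $r$, and by at most $2N$ thereafter. In both comparisons $\Delta\le3s'$, and Theorem 4 bounds the Hellinger distance at sample size $n$ by $C\eta^{1/2}$. For a small absolute $\eta$, both modified spectra are $n$-close to $\theta$. Lemma 4 gives the result.

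(c) For the lower bound, suppose that $k=j+i$; the other case is symmetric. Put $t=c\{q/(ni)\}^{1/2}$. Multiply the first $i$ tied eigenvalues by $1+t$, and the last $\min(i,q-i)\ge i-1$ by $1-t$. Then $\Delta\le(2i)^{1/2}t$. By Theorem 4 the new spectrum is $n$-close to $\theta$ if $c$ is small, and Lemma 4 gives $\ell_k(\theta,n)\ge\theta_kt$.

For the upper bound, the single window $U$ of Section 4.4 is short, so it contains only the tied eigenvalues. Step 6 with $r=1$ and $r=2$, together with (4.13) and (4.4), gives

$$\sum_{l\in I}(b_l/\theta_l-1)^2\le C|U|^2\le C\Lambda^2q/\nu\le q/m.$$

Because $b$ is ordered, at least $i$ terms of this sum are as large as the term with $l=k$. This gives the stated bound.
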